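# How much does it pay to optimize AUC exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the ROC Curve (AUC) of a linear classifier can be maximized exactly, at a cost exponential in the dimension $d$. Zhou and Skiena did this for $d=2,3$ and found training gains that mostly lost their significance on test data. We ask how large the gain is when $d$ grows, and how much of it survives testing.

We answer both questions for two Gaussian classes with a common covariance. On pure noise, with $d$ large but much smaller than either class, the optimal training AUC exceeds $1/2$ by $(4/3)^{1/4}\approx1.075$ times as much as that of linear discriminant analysis (LDA). For balanced accuracy the corresponding factor is about $2.734$. Under a weak signal, the exact AUC optimizer loses on test data by precisely the factor by which it wins on training data.

When positives are rare and $d$ is proportional to their number, up to an explicit ratio, we determine the limiting optimal AUC and attain it in polynomial time. We also obtain the exact constant in the Rademacher complexity of halfspaces on Gaussian data.

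## 1 Introduction

AUC is the fraction of positive–negative pairs that a score orders correctly. Since it is discontinuous in the parameters of a classifier, it is usually optimized through a surrogate. Zhou and Skiena (2023) asked whether the small gains reported for such methods come from the metric or from poor optimization. They proved that linear AUC optimization (LAO) is NP-complete, gave an exact algorithm, AUC-opt, and ran it in two and three dimensions.

That experiment cannot be repeated in high dimension, where an exact optimizer has the most freedom. We therefore compute what it would find, starting from the simplest question: **how much AUC can exact optimization extract from pure noise?** Uniform convergence bounds give only the order of the excess over $1/2$. Standard classifiers already reach that order, so the comparison depends entirely on the constants.

AUC is essentially an average of balanced accuracy over thresholds, and averaging smooths it. We show that both objectives behave like spherical spin glasses, of the replica symmetric kind for AUC and of the full replica symmetry breaking kind for accuracy. Both can be solved in closed form. Our contributions are:

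- We find the training and test AUC of the exact optimizer under weak signals, for any class ratio (Theorem 1). Smooth convex surrogates miss at most a factor $(4/3)^{1/4}$ of the training gain. The exact optimizer needs $2/\sqrt3$ times as many samples to match their test AUC.
- We solve the same problem for exact optimization of balanced accuracy (Theorem 2). It needs at least $\sqrt3$ times as many samples as exact AUC optimization. As a by-product, the Rademacher complexity of homogeneous halfspaces on Gaussian data is about $2.1814\sqrt{d/n}$ for $1\ll d\ll n$ (Corollary 1).
- With rare positives the gaps have constant size. We compute them (Theorem 3) and give a polynomial-time method that comes within any $\varepsilon$ of the optimal training AUC (Theorem 4).

### 1.1 Related Work

**AUC optimization.** Cortes and Mohri (2004) compare AUC with the error rate combinatorially. The exact AUC optimizer is the maximum rank correlation estimator of Han (1987). Sherman (1993) analyzes it in fixed dimension, and Fan et al. (2020) in growing dimension. Those analyses expand around a direction that is estimated consistently, which is impossible in our regimes. Clémençon, Lugosi, and Vayatis (2008) give risk bounds through Hoeffding's decomposition, and Lemma 2 follows their approach. Copas and Corbett (2002) study the optimism of the training ROC curve of logistic regression.

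**Random nonconvex objectives.** Abbara et al. (2020) study the Rademacher complexity of halfspaces by the replica method, and Aubin (2021, Chapter 7) asks whether its constant for large $n/d$ can be computed exactly. Recent work at fixed $n/d$ gives algorithmic thresholds (Montanari and Zhou 2026; Huang, Sellke, and Sun 2026) and a variational formula for the free energy of the spherical perceptron (OpenAI 2026). These works concern sums of single-sample losses, whereas AUC is a discontinuous sum over pairs.

**Tools.** We use the ground state formula of Chen and Sen (2017); see also Jagannath and Tobasco (2017). The Gaussian approximation through a net and a soft maximum follows Chernozhukov, Chetverikov, and Kato (2014). In §4 we match Gordon's inequality with message passing in the style of Bolthausen (2014). This is the strategy of Vilucchio et al. (2025), who treat weakly convex single-sample losses and assume a stability condition. We reduce AUC to such a loss and prove the condition.

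### 1.2 Paper outline and notations

§2 defines the model, §3 treats weak signals, and §4 treats rare positives. Three lemmas are proved in the supplementary. We write $\phi,\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. The letter $C$ denotes a constant independent of $d$. Limits are taken as $d\to\infty$, in probability when the quantities are random.

## 2 Preliminaries

**Definition 1 (Gaussian classes).** The dataset has $n_+$ samples $x_i^+\sim N(\mu_+,\Sigma)$ and $n_-$ samples $x_j^-\sim N(\mu_-,\Sigma)$ in $\mathbb R^d$, all independent, with $\Sigma$ positive definite. Put $n=n_++n_-$ and
$$\Delta=\|\Sigma^{-1/2}(\mu_+-\mu_-)\|,\qquad \gamma=d/n_++d/n_-.$$
We consider two regimes.

- **(W) Weak signal:** $\gamma\to0$ and $\Delta/\sqrt\gamma\to\theta\in[0,\infty)$.
- **(R) Rare positives:** $d/n_+\to\rho\in(0,\infty)$, $d/n_-\to0$, and $\Delta$ is fixed.

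We also list the samples as $(x_i,y_i)$, with labels $y_i=\pm1$ and weights $c_i=1/n_\pm$ according to the class. The training AUC and training balanced accuracy are
$$\hat A(w)=\frac1{n_+n_-}\sum_{i,j}\mathbf 1[w^\top x_i^+>w^\top x_j^-],\qquad \hat B(w,t)=\frac12+\frac12\sum_ic_iy_i\mathbf 1[w^\top x_i>t].$$
The test AUC $A(w)$ is the probability that $w$ orders a fresh pair correctly.

**Definition 2 (Learners).** *AUC-opt* is any maximizer of $\hat A$, that is, any solution of LAO. *ACC-opt* is any maximizer of $\hat B$. *LDA* is $\hat\Sigma^{-1}\delta$, where $\delta$ is the difference of the class sample means and $\hat\Sigma$ is the pooled covariance. A *smooth learner* is LDA or a minimizer of
$$\frac1{n_+n_-}\sum_{i,j}\ell\big(w^\top(x_i^+-x_j^-)\big)\qquad\text{or}\qquad\sum_ic_i\,\ell\big(y_i(w^\top x_i-t)\big).$$
Here $\ell$ is a fixed convex $C^2$ function with $\ell''$ bounded and $\ell'(0)<0<\ell''(0)$. Examples are the pairwise square loss and balanced logistic regression.

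All these learners are affinely equivariant. In the proofs we therefore take $\Sigma=I$, $\mu_-=0$, $\mu_+=\Delta e_1$ and $\|w\|=1$, so that
$$A(w)=\Phi(\Delta w_1/\sqrt2).\tag{1}$$
Let $g_i=x_i-\mathbb Ex_i$ and
$$\nu_\pm(w,t)=\frac1{n_\pm}\sum_{y_i=\pm1}\big(\mathbf 1[w^\top g_i>t]-\Phi(-t)\big).$$
Call $(w,t)$ and $(w',t')$ *$\eta$-close* if their halfspaces differ on a set of standard Gaussian measure at most $\eta$. The next lemma is the usual maximal inequality for VC classes, applied to halfspaces and their differences.

**Lemma 1** (Haussler 1995; Chernozhukov, Chetverikov, and Kato 2014, Corollary 5.1). *We have $\mathbb E\sup|\nu_\pm|\le C\sqrt{d/n_\pm}$. For $\eta\le1/2$,*
$$\mathbb E\sup_{\eta\text{-close}}|\nu_\pm(w,t)-\nu_\pm(w',t')|\le C\sqrt{\gamma\eta\log(1/\eta)}+C\gamma\log(1/\eta).$$

**Lemma 2 (AUC as an average over thresholds).** *We have*
$$\hat A(w)=A(w)+\int\big[\nu_+(w,t-\Delta w_1)-\nu_-(w,t+\Delta w_1)\big]\phi(t)\,dt+R(w),$$
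*where $\mathbb E\sup_w|R(w)|\le Cd/\sqrt{n_+n_-}\le C\gamma$.*

**Lemma 3 (Smooth learners).** *Let $u=\delta/\|\delta\|$ and $D=\sqrt{\Delta^2+\gamma}$. In both regimes,*
$$u_1=\Delta/D+o_P(1),\quad \hat A(u)=\Phi(D/\sqrt2)+o_P(\sqrt\gamma),\quad \max_t\hat B(u,t)=\Phi(D/2)+o_P(\sqrt\gamma).$$
*The direction of LDA is within $o_P(1)$ of $u$. In (W), so is the direction of every smooth learner.*

## 3 The value of LAO under weak signals

We state the results first, and then reduce them to two spin glass computations. Define the *gain* of an AUC value $a$ as $(a-\frac12)/\sqrt{\gamma/4\pi}$, and the gain of a balanced accuracy $b$ as $(b-\frac12)/\sqrt{\gamma/8\pi}$. By (1), the best possible test AUC has gain tending to $\theta$.

**Theorem 1 (Exact AUC optimization).** *In regime (W), the gains of the training and test AUC converge to*
$$\sqrt{\theta^2+\kappa}\qquad\text{and}\qquad\frac{\theta^2}{\sqrt{\theta^2+\kappa}},$$
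*respectively, where $\kappa=2/\sqrt3$ for AUC-opt and $\kappa=1$ for every smooth learner.*

The product of the two gains is $\theta^2$ for all these learners. Since $\theta^2$ is proportional to the sample size, $\kappa$ is also the factor of extra data needed to match the test AUC of LDA.

For accuracy, let $v\in(0,1]$ be the unique solution of $\theta^2v^6=(1-v^4)\sqrt{1+v^4}$, and put
$$\mathcal B(\theta)=\frac1{v^3}+2\int_0^v\frac{ds}{1+s^4},\qquad \kappa(\theta)=\frac{1+v^4}{v^6}-\theta^2.$$

**Theorem 2 (Exact accuracy optimization).** *In regime (W), the gain of the training balanced accuracy converges to $\mathcal B(\theta)$ for ACC-opt, and to $\sqrt{\theta^2+1}$ for a smooth learner with its best threshold. The gain of the test AUC of ACC-opt converges to $\theta^2/\sqrt{\theta^2+\kappa(\theta)}$. Moreover $\kappa(\theta)\ge\kappa(0)=2$, and*
$$\mathcal B(0)=1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\approx2.7339.$$

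**Corollary 1 (Rademacher complexity).** *Let $g_i\sim N(0,I_d)$ and uniform signs $\epsilon_i$ be independent. If $d\to\infty$ and $d/n\to0$, then*
$$\mathbb E\sup_w\frac1n\sum_{i=1}^n\epsilon_i\operatorname{sign}(w^\top g_i)=\Big(\sqrt{2/\pi}\,\mathcal B(0)+o(1)\Big)\sqrt{d/n}.$$

| Limiting gain | $\theta=0$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|
| Training AUC or accuracy, smooth learner | 1 | 1.414 | 2.236 |
| Training AUC, AUC-opt | 1.075 | 1.468 | 2.270 |
| Training accuracy, ACC-opt | 2.734 | 3.042 | 3.713 |
| Test AUC, smooth learner | 0 | 0.707 | 1.789 |
| Test AUC, AUC-opt | 0 | 0.681 | 1.762 |
| Test AUC, ACC-opt | 0 | 0.548 | 1.520 |

*Table 1: Values of the formulas in Theorems 1 and 2.*

### 3.1 Reduction to a Gaussian process

Let $h_A=\sqrt{4\pi}\,(\Phi-\frac12)$ and $h_t=\sqrt{2\pi}\,(\mathbf 1[\,\cdot>t]-\Phi(-t))$. For either subscript, put
$$H(w)=\gamma^{-1/2}\sum_ic_iy_i\,h(w^\top g_i).$$
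Directly from the definition,
$$2\hat B(w,t)-1=\Phi(\Delta w_1-t)-\Phi(-t)+\nu_+(w,t-\Delta w_1)-\nu_-(w,t).$$
Since $\Delta\to0$, Lemma 1 removes the shifts inside $\nu_\pm$, here and in Lemma 2, at a cost $o_P(\sqrt\gamma)$. Hence, uniformly in $w$ and $t$,
$$\begin{aligned}\text{gain of }\hat A(w)&=\theta w_1+H_A(w)+o_P(1),\\ \text{gain of }\hat B(w,t)&=\theta e^{-t^2/2}w_1+H_t(w)+o_P(1).\end{aligned}\tag{2}$$

Because $\sum_ic_i^2=\gamma/d$, the covariance of $H$ is $\xi(w^\top w')/d$. Here $\xi(q)=\mathbb Eh(Z)h(Z')$ for standard normals with correlation $q$. By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients, and $\xi(0)=0$. Differentiating in $q$ gives the classical formulas
$$\xi_A'(q)=\frac2{\sqrt{4-q^2}},\qquad \xi_t'(q)=\frac{e^{-t^2/(1+q)}}{\sqrt{1-q^2}}.\tag{3}$$
Let $G$ be the centered Gaussian process with the covariance of $H$. By (3),
$$\mathbb E(G(w)-G(w'))^2\le C\|w-w'\|/d.\tag{4}$$

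**Lemma 4.** *In regime (W), for each fixed $h$ as above and each $\vartheta\in\mathbb R$,*
$$\sup_w\{\vartheta w_1+H(w)\}-\mathbb E\sup_w\{\vartheta w_1+G(w)\}\to0\quad\text{in }L^1.$$

*Proof.* By the Efron–Stein inequality, the first supremum has variance at most $C\sum c_i^2/\gamma=C/d$. It remains to compare expectations.

Restrict both suprema to an $\varepsilon$-net $\mathcal N$ of the sphere with at most $(3/\varepsilon)^d$ points. The resulting errors vanish as $d\to\infty$ and then $\varepsilon\to0$. For $H$ this follows from Lemma 1, and for $G$ from (4) and Dudley's entropy bound.

Next replace the maximum by
$$F(z)=\beta^{-1}\log\sum_{w\in\mathcal N}e^{\beta(\vartheta w_1+z_w)},\qquad\beta=Kd.$$
This costs at most $\log(3/\varepsilon)/K$. The third derivative of $F$ is $\beta^2$ times a third central moment, so $|D^3F[a,b,c]|\le8\beta^2\|a\|_\infty\|b\|_\infty\|c\|_\infty$.

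Write $H=\sum_iV_i$ on $\mathcal N$. The vectors $V_i$ are independent and centered, with $\|V_i\|_\infty\le Cc_i/\sqrt\gamma$. Let $V_i'$ be independent copies, take $G$ independent of all of them, and set $U_s=\sqrt s\,H+\sqrt{1-s}\,G$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb EF(U_s)=\frac12\sum_i\mathbb E\Big[s^{-1/2}DF(U_s)[V_i]-D^2F(U_s)[V_i',V_i']\Big].$$
Expand the $i$th term around $U_s-\sqrt s\,V_i$, which is independent of $V_i$. The first-order term has mean zero, and the second-order terms cancel. Since $c_i\le\gamma/d$, we obtain
$$|\mathbb EF(H)-\mathbb EF(G)|\le C\beta^2\gamma^{-3/2}\sum_ic_i^3\le CK^2\sqrt\gamma.$$
Let $d\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. ∎

### 3.2 The two ground states

**Lemma 5** (Chen and Sen 2017, Theorem 1). *Let $G$ be a centered Gaussian process on the unit sphere with covariance $\xi(w^\top w')/d$. Suppose $\xi$ is a polynomial of degree at least two with nonnegative coefficients and $\xi(0)=0$. Then $\mathbb E\sup_w\{\vartheta w_1+G(w)\}$ converges to the minimum of*
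$$Q(\zeta)=\frac12\Big[(\vartheta^2+\xi'(0))\,\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)dq\Big]$$
*over positive, continuous, concave, nonincreasing functions $\zeta$ on $[0,1]$.*

In their notation $\zeta(q)=L-\int_0^q\alpha$, and $\xi$ has no linear term. A linear term adds an independent $N(0,\xi'(0)I/d)$ vector to the field $\vartheta e_1$. The squared norm of the sum tends to $\vartheta^2+\xi'(0)$, so rotation invariance gives the form above.

The next lemma is modeled on their Propositions 1 and 2. The accuracy kernel $\xi_0=\arcsin$ violates the hypotheses of those propositions, so we give a direct proof.

**Lemma 6.** *For $\vartheta\ge0$,*
$$\mathbb E\sup_w\{\vartheta w_1+G_A(w)\}\to\sqrt{\vartheta^2+2/\sqrt3},\qquad \mathbb E\sup_w\{\vartheta w_1+G_0(w)\}\to\mathcal B(\vartheta).$$

*Proof.* Let $\xi$ be $\xi_A$ or $\xi_0$. Truncate it to its Taylor polynomial $\xi_{[K]}$ of degree $K$, with functional $Q_K$. The discarded independent process satisfies (4) and has variance $(\xi(1)-\xi_{[K]}(1))/d$. By Dudley's bound, the expected supremum of its absolute value tends to zero as $K\to\infty$, uniformly in $d$. So it suffices to compute $\lim_K\min Q_K$.

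Put $\chi=\vartheta^2+\xi'$. Let $q_*$ minimize $\chi(q)/q$ on $(0,1]$, and let $k$ be the minimum. We claim that the limit is
$$E=q_*\sqrt k+\int_{q_*}^1\sqrt{\xi''(q)}\,dq.\tag{5}$$

*Evaluation of (5).* For AUC, (3) shows that $\chi(q)/q$ decreases. Thus $q_*=1$ and $E=\sqrt{\vartheta^2+2/\sqrt3}$.

For accuracy, the derivative of $\chi(q)/q$ has the sign of $(2q^2-1)(1-q^2)^{-3/2}-\vartheta^2$. With $v$ defined from $\vartheta$ as above, this gives
$$q_*=(1+v^4)^{-1/2}\ge 2^{-1/2},\qquad k=\xi''(q_*)=(1+v^4)/v^6.$$
Hence $q_*\sqrt k=v^{-3}$. The substitution $q=(1+s^4)^{-1/2}$ turns the integral in (5) into $2\int_0^v(1+s^4)^{-1}ds$. So $E=\mathcal B(\vartheta)$.

*Lower bound.* On $[0,q_*]$ we have $\chi_K:=\vartheta^2+\xi_{[K]}'\ge k_Kq$ with $k_K\to k$, because $\chi_K/\chi\to1$ uniformly there. For nonincreasing $\zeta$, integration by parts gives
$$\chi_K(0)\zeta(0)+\int_0^{q_*}\chi_K'\zeta\,dq=\chi_K(q_*)\zeta(q_*)+\int_0^{q_*}\chi_K\,(-d\zeta)\ge k_K\int_0^{q_*}\zeta\,dq.$$
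The inequality $a\zeta+1/\zeta\ge2\sqrt a$ now yields $Q_K(\zeta)\ge q_*\sqrt{k_K}+\int_{q_*}^1(\xi_{[K]}'')^{1/2}dq$. This tends to $E$.

*Upper bound.* Let $\zeta_*=k^{-1/2}$ on $[0,q_*]$ and $\zeta_*=(\xi'')^{-1/2}$ beyond $q_*$. Then $Q(\zeta_*)=E$. For AUC, $\zeta_*$ is constant. For accuracy, its second piece is the decreasing function $(1-q^2)^{3/4}q^{-1/2}$, which joins the first continuously. On that piece $q^2\ge1/2$, so
$$\frac{\zeta_*''}{\zeta_*}=\frac34\Big(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big)\le0.$$
Therefore $\zeta_*+\varepsilon$ is admissible for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\min Q_K\le Q_K(\zeta_*)\le Q(\zeta_*)=E$. ∎

### 3.3 Proofs of the main results

*Proof of Theorem 1.* The claims for smooth learners follow from Lemma 3. Indeed, by (1), (2) and Lemma 1, moving $w$ by $o_P(1)$ changes each gain by $o_P(1)$.

Let $L_d(\vartheta)=\sup_w\{\vartheta w_1+H_A(w)\}$. Lemmas 4 and 6 give $L_d(\vartheta)\to L(\vartheta)=\sqrt{\vartheta^2+2/\sqrt3}$. By (2), the training gain of AUC-opt tends to $L(\theta)$.

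By (1), the test gain of a maximizer $\hat w$ is $\theta\hat w_1+o(1)$. This settles the case $\theta=0$. For $0<\varepsilon<\theta$, (2) gives
$$L_d(\theta\pm\varepsilon)\ge L_d(\theta)\pm\varepsilon\hat w_1-o_P(1).\tag{6}$$
Letting $d\to\infty$ and then $\varepsilon\to0$ shows that $\hat w_1\to L'(\theta)=\theta/L(\theta)$. ∎

*Proof of Theorem 2.* Smooth learners are handled as before. Differentiating the formulas that define $v$ and $\mathcal B$ gives
$$\frac{d\mathcal B}{dv}=-\frac{3+v^4}{v^4(1+v^4)},\qquad\frac{d(\theta^2)}{dv}=-\frac{2(3+v^4)}{v^7\sqrt{1+v^4}}.$$
Hence $\mathcal B'(\theta)=\theta/\sqrt{\theta^2+\kappa(\theta)}$, and $\mathcal B$ is strictly increasing.

By (3), the increments of $G_t$ have variance at most that of the increments of $G_0$. The Sudakov–Fernique inequality, together with Lemmas 4 and 6, gives for each fixed $t$
$$\sup_w\{\theta e^{-t^2/2}w_1+H_t(w)\}\le\mathcal B(\theta e^{-t^2/2})+o_P(1),$$
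with equality at $t=0$. Lemma 1 and a finite grid of thresholds make this bound uniform in $t\in\mathbb R$. By (2), the optimal training gain tends to $\mathcal B(\theta)$.

If $\theta>0$, the same bound forces the optimal threshold to tend to $0$. By Lemma 1, the optimal direction $\hat w$ then maximizes $\theta w_1+H_0(w)$ up to $o_P(1)$. The argument in (6) gives $\hat w_1\to\mathcal B'(\theta)$, and (1) gives the test gain. For $\theta=0$ the test gain tends to $0$ by (1).

Finally, $\sqrt{1+v^4}\le1+v^4$ implies $\kappa(\theta)\ge(1+v^4)/v^2\ge2$. At $\theta=0$ we have $v=1$, which gives the stated values. ∎

*Proof of Corollary 1.* Dropping one sample costs $O(1/n)$, so we may take $n_+=n_-=n/2$ and $\gamma=4d/n$. By symmetry of the $g_i$, the Rademacher process has the law of $\sqrt{\gamma/2\pi}\,H_0$. Apply Lemmas 4 and 6 with $\vartheta=0$. ∎

## 4 Proposed method for LAO with rare positives

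We now turn to regime (R). Lemmas 1 and 2 give, uniformly in $w$,
$$\hat A(w)=S(w)+o_P(1),\qquad S(w)=\frac1{n_+}\sum_i\Phi(w^\top x_i^+).\tag{7}$$
We describe the limit, prove an upper bound, and then give a method that attains it.

### 4.1 The limiting AUC

For $0<\lambda\le2$, let
$$M(x)=\max_{a\in\mathbb R}\{\Phi(x+a)-a^2/(2\lambda)\}.$$
Since $\lambda|\phi'|\le2\phi(1)<1/2$, the maximizer $f(x)$ is the unique solution of
$$f(x)=\lambda\phi(x+f(x)).$$
The function $f$ is smooth, Lipschitz and nonconstant. It satisfies $0<f<0.8$ and $M'=f/\lambda$. With $Y=Z+\Delta r$, consider the following equations in $(\lambda,r)$:
$$\rho r=\Delta\,\mathbb Ef(Y),\qquad\rho(1-r^2)=\mathbb Ef(Y)^2.\tag{8}$$

**Theorem 3 (Rare positives).** *In regime (R), suppose that*
$$\rho\le\min\big\{0.23,\ (0.27+0.42\Delta)\,e^{-(\Delta+0.8)^2/4}\big\}.\tag{9}$$
*Then (8) has a solution in $(0,2]\times[0,1)$. The training and test AUC of AUC-opt converge to*
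$$a_*=\mathbb E\,\Phi(Y+f(Y))\qquad\text{and}\qquad\Phi(\Delta r/\sqrt2).$$
*The limiting training AUC of LDA is strictly smaller. If $\Delta>0$, its limiting test AUC is strictly larger.*

For example, (9) holds whenever there are at least ten positives per feature and the Bayes AUC $\Phi(\Delta/\sqrt2)$ is at most $0.95$.

**Lemma 7.** *Let $0<\lambda\le2$ and $b\ge0$.*

*(a) $\mathbb Ef(Z+b)$ is nonincreasing in $b$.*

*(b) Under (9), the equations (8) have a solution in $(0,2]\times[0,1)$.*

*(c) $\mathbb Ef'(Z+b)^2<\mathbb Ef(Z+b)^2+b\,\mathbb Ef(Z+b)$.*

Fix a solution from (b). At $b=\Delta r$, part (c) and (8) give the stability inequality
$$\sigma:=\mathbb Ef'(Y)^2/\rho<1.\tag{10}$$

### 4.2 An upper bound

For $z\in[-1,1]$, let $\Psi(z)=\mathbb EM(Z+\Delta z)+\rho(1-z^2)/(2\lambda)$. Then
$$\lambda\Psi'(z)=\Delta\,\mathbb Ef(Z+\Delta z)-\rho z.$$
This is positive for $z<0$, and strictly decreasing for $z\ge0$ by Lemma 7(a). By (8), $r$ is therefore the unique maximizer of $\Psi$, and $\Psi(r)=a_*$.

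**Lemma 8.** *For every nonempty closed $I\subseteq[-1,1]$, $\ \sup_{w_1\in I}S(w)\le\max_I\Psi+o_P(1)$.*

*Proof.* We use Gordon's inequality (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015). Let the matrix $\Gamma$ and the vectors $g,h$ have independent standard normal entries. For continuous functions $\bar w(\tau)$ and $\psi(\tau,u)$ on compact sets, it states that
$$\mathbb P\Big(\max_\tau\min_u\{u^\top\Gamma\bar w+\psi\}>c\Big)\le2\,\mathbb P\Big(\max_\tau\min_u\{\|\bar w\|g^\top u+\|u\|h^\top\bar w+\psi\}\ge c\Big).$$

Put $N=n_+$. Write the matrix of positive samples as $X_0=[\,p+\Delta\mathbf 1\mid\Gamma\,]$, where $p$ is a standard Gaussian column, and write $w=(w_1,\bar w)$. Let $F(s)=N^{-1}\sum_i\Phi(s_i)$, which is $N^{-1/2}$-Lipschitz. Condition on $p$, and apply the inequality with
$$\tau=(w,s),\quad w_1\in I,\quad\|s\|\le C\sqrt N,\quad\|u\|\le N^{-1/2},\quad\psi=F(s)+u^\top\big(w_1(p+\Delta\mathbf 1)-s\big).$$
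For large $C$, the choice $s=X_0w$ is allowed for all $w$ with probability tending to one. The left max–min is then at least $\sup_{w_1\in I}S(w)$.

Let $z=w_1(p+\Delta\mathbf 1)+\|\bar w\|g$. The minimum on the right is at most
$$F(s)-N^{-1/2}\big(\|s-z\|-\|\bar w\|\|h\|\big)_+.$$
This is at most $F(s')$, where $s'$ is the projection of $s$ onto the ball of radius $\|\bar w\|\|h\|$ around $z$. By the definition of $M$,
$$F(s')\le\frac1N\sum_iM(z_i)+\frac{(1-w_1^2)\|h\|^2}{2\lambda N}.$$
The right side depends on $w$ only through $w_1$. It converges to $\Psi(w_1)$ uniformly, by the law of large numbers and the Lipschitz continuity of $M$. ∎

### 4.3 Attaining the bound

Algorithm 1 uses the numbers $\rho$ and $\Delta$, but not $\mu_\pm$ or $\Sigma$. The function $f$ acts coordinatewise.

> **Algorithm 1: AUC-AMP**
>
> 1. Compute the sample mean $\bar x_-$ and covariance $\hat\Sigma_-$ of the negatives, and a matrix $W$ with $W^\top\hat\Sigma_-W=I$.
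> 2. Let $X$ have rows $(x_i^+-\bar x_-)^\top W$, and put $\omega=\mathbb Ef'(Y)/\rho$.
> 3. Draw $s^{(0)}\sim N(\Delta r\mathbf 1,I_{n_+})$. Set $a^{(0)}=f(s^{(0)})$ and $w^{(0)}=0$.
> 4. For $j=0,\dots,T-1$, set $w^{(j+1)}=X^\top a^{(j)}/d-\omega w^{(j)}$ and $a^{(j+1)}=f(Xw^{(j+1)}-a^{(j)})$.
> 5. Return $Ww^{(T)}$.

**Theorem 4.** *Assume (R) and (9), and fix $\varepsilon\in(0,1/2)$. For some $T=O_{\rho,\Delta}(\log(1/\varepsilon))$, the output of Algorithm 1 has training AUC at least $\max_w\hat A(w)-\varepsilon$ with probability tending to one. It uses $O(nd^2+Tn_+d)$ real operations, counting an evaluation of $f$ as one.*

*Proof of Theorems 3 and 4.* The operation count is immediate. The iteration is equivariant under rotations, so in normalized coordinates we may take $W=\hat\Sigma_-^{-1/2}$. Since $d/n_-\to0$, we have $\|X-X_0\|_{\rm op}=o_P(\sqrt d)$. Also $\|X_0\|_{\rm op}=O_P(\sqrt d)$.

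*State evolution.* First consider the iteration with the first coordinate held at $r$. Start from $\bar w^{(0)}=0$ and the same $s^{(0)}$, and set
$$\bar w^{(j+1)}=\Gamma^\top f(s^{(j)})/d-\omega\bar w^{(j)},\qquad s^{(j+1)}=r(p+\Delta\mathbf 1)+\Gamma\bar w^{(j+1)}-f(s^{(j)}).$$
Given $p$ and $s^{(0)}$, this is approximate message passing with Lipschitz nonlinearities, the first of which is constant. Theorem 1 and Corollary 2 of Berthier, Montanari, and Nguyen (2020) give the following. Averages of pseudo-Lipschitz functions of $(p_i,s_i^{(0)},\dots,s_i^{(T)})$ converge to expectations under a Gaussian vector $(P,Y_0,\dots,Y_T)$. Here $P\sim N(0,1)$ and $Y_0\sim Y$ are independent, and
$$Y_j=\Delta r+rP+U_j\quad(j\ge1),\qquad\mathbb EU_{j+1}U_{l+1}=\mathbb Ef(Y_j)f(Y_l)/\rho.$$
The vector $U$ is centered and independent of $(P,Y_0)$. Moreover $\|\bar w^{(j)}\|^2\to\mathbb EU_j^2$. By (8) and induction, $\mathbb EU_j^2=1-r^2$ and $Y_j\sim Y$. In particular, $\omega$ is the correct Onsager coefficient at every step $j\ge1$.

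*Comparison with Algorithm 1.* We show by induction that, for $j\ge1$,
$$\|w^{(j)}-(r,\bar w^{(j)})\|=o_P(1),\qquad\|a^{(j)}-f(s^{(j)})\|=o_P(\sqrt d).$$
The operator norm bounds and the Lipschitz continuity of $f$ propagate these errors, so only the first coordinate needs checking. We have $w_1^{(1)}\to\Delta\mathbb Ef(Y)/\rho=r$. For $j\ge1$, Gaussian integration by parts gives
$$w_1^{(j+1)}\to\frac{\mathbb E(P+\Delta)f(Y_j)}\rho-\omega r=\frac{r\,\mathbb Ef'(Y)+\Delta\,\mathbb Ef(Y)}\rho-\omega r=r.$$
This completes the induction. Hence $\|w^{(T)}\|\to1$, and by (7) the training AUC of the output tends to $\mathbb E\Phi(Y_T+f(Y_{T-1}))$.

*Convergence.* The correlations $q_j$ of $Y_j$ and $Y_{j+1}$ satisfy $q_0=0$ and $q_{j+1}=\Lambda(q_j)$. Here $\Lambda(q)=r^2+\mathbb Ef(Y)f(Y')/\rho$ for two copies of $Y$ with correlation $q$. By (8), $\Lambda(1)=1$. By (10) and Cauchy–Schwarz,
$$|\Lambda'(q)|=|\mathbb Ef'(Y)f'(Y')|/\rho\le\sigma.$$
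So $1-q_j\le\sigma^j$, and the limiting AUC of the output is within $C\sigma^{(T-1)/2}$ of $a_*$.

Together with (7) and Lemma 8, this proves $\max\hat A\to a_*$ and Theorem 4. Applying Lemma 8 to $I=\{z:|z-r|\ge\eta\}$ shows that every maximizer has $w_1\to r$. Its test AUC follows from (1).

*Comparison with LDA.* Put $D=\sqrt{\Delta^2+\rho}$. The function $S$ is $O_P(1)$-Lipschitz. So by (7) and Lemma 3, LDA has limiting training AUC $\Phi(D/\sqrt2)$ and limiting first coordinate $\Delta/D$. The constant choice $a=\rho/D$ in the definition of $M$ is not optimal for all $x$. Hence
$$a_*\ge\Psi(\Delta/D)>\mathbb E\Phi(Z+D)=\Phi(D/\sqrt2).$$
Finally, (8) gives $r^2=\Delta^2/(\Delta^2+\kappa\rho)$ with $\kappa=\mathbb Ef(Y)^2/(\mathbb Ef(Y))^2>1$. Thus $r<\Delta/D$ when $\Delta>0$. ∎

## 5 Conclusion and future work

For Gaussian classes with a weak signal, the small benefit of exact AUC optimization is a property of the metric. It improves the training gain of smooth learners by less than 7.5%, while exact optimization of accuracy improves it by 173% on noise. On test data, exact AUC optimization beats exact accuracy optimization, and smooth learners beat both.

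These conclusions are asymptotic, and they concern a model in which LDA is correctly specified. They do not cover the hinge loss, and we do not claim that (9) is sharp. It remains to find the optimal AUC when both class sizes are proportional to $d$, where Lemma 2 no longer makes the remainder negligible.

## Supplementary Materials

### A The proof of Lemma 2

The identity is Hoeffding's decomposition of the kernel $\mathbf 1[w^\top x^+>w^\top x^-]$. Its two projections are $\Phi(w^\top g_i+\Delta w_1)$ and $\Phi(\Delta w_1-w^\top g_j)$. Writing these as averages of indicators over $t$ gives the integral.

The remainder $R$ is centered in each sample separately. Symmetrizing one sample and then the other gives
$$\mathbb E\sup_w|R(w)|\le\frac4{n_+n_-}\,\mathbb E\sup_w\Big|\sum_{i,j}\epsilon_i\epsilon_j'K_{ij}(w)\Big|,\qquad K_{ij}(w)=\mathbf 1[w^\top(x_i^+-x_j^-)>0],$$
with independent uniform signs $\epsilon_i,\epsilon_j'$.

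Condition on the data. The matrices $K(w)$ form a class of VC dimension at most $d$. By Haussler's bound, they can be covered by $(C/\eta)^{Cd}$ Frobenius balls of radius $\eta\sqrt{n_+n_-}$. By hypercontractivity, $\sum\epsilon_i\epsilon_j'K_{ij}$ has subexponential norm at most $C\|K\|_F$ for every real matrix $K$. Chaining therefore bounds the last expectation by
$$C\sqrt{n_+n_-}\int_0^1d\log(C/\eta)\,d\eta\le Cd\sqrt{n_+n_-}.\qquad∎$$

### B The proof of Lemma 3

Since $\delta\sim N(\Delta e_1,(\gamma/d)I)$, we have $\|\delta\|=D(1+o_P(1))$ and $u_1=\Delta/D+o_P(1)$.

The class sample means are independent of the samples centered at those means. Up to a common shift, the scores along $u$ therefore have the law of $z_i-\bar z_++\|\delta\|$ for positives and $z_j-\bar z_-$ for negatives. Here the $z$'s are independent standard normals with class averages $\bar z_\pm$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the two empirical distribution functions are uniformly within $O_P(\sqrt{\gamma/d})$ of $\Phi(\cdot-\|\delta\|)$ and $\Phi$. This gives the formulas for $\hat A$ and $\hat B$. The claim for LDA follows from $\|\hat\Sigma-I\|_{\rm op}\to0$, which holds because $d/n\to0$.

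Now assume (W). For a fixed $K$ and a unit vector $a$, consider
$$\Big(n_\pm^{-1}\sum_{y_i=\pm1}(|a^\top g_i|-K)_+^2\Big)^{1/2}.$$
This is $n_\pm^{-1/2}$-Lipschitz in the data and $O_P(1)$-Lipschitz in $a$. Apply Gaussian concentration on a net of size $e^{O(d)}=e^{o(n_\pm)}$. It follows that the quantity is at most $(\mathbb E(|Z|-K)_+^2)^{1/2}+o_P(1)$, uniformly in $a$. Thus the squared projections of the samples are asymptotically uniformly integrable, uniformly in the direction. By the triangle inequality, so are those of the pairwise differences.

Write $\ell(s)=\ell(0)+\ell'(0)s+\frac12\ell''(0)s^2+s^2e(s)$, where $e$ is bounded and $e(s)\to0$ as $s\to0$. The second moment matrix of each class is $I+o_P(1)$ in operator norm, and its sample mean has norm $o_P(1)$. With uniform integrability, this shows that either surrogate equals
$$\text{const}+\ell'(0)\,\delta^\top w+\ell''(0)\,(\|w\|^2+t^2)(1+o_P(1)),$$
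uniformly for $\|(w,t)\|\le C\|\delta\|$. Here $w$ is not normalized, and $t=0$ in the pairwise case.

The leading quadratic is minimized at $(w_0,0)$, where $w_0=-\ell'(0)\delta/(2\ell''(0))$. Fix $\eta>0$. With probability tending to one, the surrogate is larger on the whole sphere of radius $\eta\|w_0\|$ around $(w_0,0)$ than at its center. By convexity, minimizers exist and all lie inside that sphere. Their direction is therefore within $o_P(1)$ of $u$. ∎

### C The proof of Lemma 7

**(a)** For $0<a<\lambda\phi(0)$, define $\tau(a)>0$ by $\lambda\phi(\tau(a))=a$. The map $a\mapsto a-\lambda\phi(x+a)$ is increasing. So $f(x)>a$ exactly when $|x+a|<\tau(a)$, and
$$\mathbb Ef(Z+b)=\int_0^{\lambda\phi(0)}\mathbb P\big(|Z+b+a|<\tau(a)\big)\,da.$$
Each integrand is nonincreasing in $b\ge0$.

**(b)** Replacing the shift $b+a$ in this integral by the larger shift $b+0.8$ gives $\mathbb Ef(Z+b)\ge\lambda\mathbb E\phi(Z+b+0.8)$. At $\lambda=2$ this lower bound is
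$$m(b)=\pi^{-1/2}e^{-(b+0.8)^2/4}.$$

By (a), the first equation of (8) has a unique root $r=r(\lambda)\ge0$, which is continuous in $\lambda$. Put $b=\Delta r$ and
$$V(\lambda)=\mathbb Ef(Y)^2+\rho r^2=\mathbb Ef(Y)^2+b\,\mathbb Ef(Y).$$
We need $V(\lambda)=\rho$, which also forces $r<1$. Since $V\to0$ as $\lambda\to0$, it suffices to show $V(2)\ge\rho$.

This is clear if $r(2)\ge1$. Otherwise $b\le\Delta$. Using $m(0)>0.48$ and $|m'|<1/4$,
$$V(2)\ge m(b)\,(m(b)+b)\ge m(b)\,(0.48+0.75b)\ge(0.27+0.42b)\,e^{-(b+0.8)^2/4}.$$
The last function is log-concave and exceeds $0.23$ at $b=0$. By (9), it is at least $\rho$ throughout $[0,\Delta]$.

**(c)** Put $u=x+f(x)$ and $s=uf(x)$. Then $|s|=\lambda|u|\phi(u)<1/2$, $f'=-s/(1+s)$, and $u'=1/(1+s)$. Let $\psi=sf$, so that $\psi\le f$. For $Y=Z+b$, Gaussian integration by parts gives
$$b\,\mathbb Ef(Y)\ge b\,\mathbb E\psi(Y)=\mathbb E[Y\psi(Y)-\psi'(Y)].$$
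We have $x\psi=f^2(u^2-s)$ and $\psi'=f^2(1-2u^2)/(1+s)$. Therefore
$$f^2-(f')^2+x\psi-\psi'=\frac{s^2}{1+s}\Big(3+s-\frac1{1+s}-f^2\Big).$$

It suffices to show that the bracket is positive, since $s$ vanishes at only one point. The function $3+s-1/(1+s)$ is increasing. If $s\ge-0.45$, it exceeds $0.73$, while $f^2\le2/\pi<0.64$. If $s<-0.45$, it still exceeds $1/2$. In that case $|u|>0.45/0.8$, so $f^2\le(2/\pi)e^{-u^2}<0.47$. ∎
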